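# How Many Norms Must a Linear Sketch for k-Means Preserve? – The Limits of the Johnson-Lindenstrauss Lemma as a Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many fixed vectors or matrices must keep their norm under a linear map to guarantee that the map preserves the cost of every $k$-means clustering of $n$ given points up to a $(1\pm\varepsilon)$ factor. For $2\le k\le n/48$, $\varepsilon\le 1/48$ and exactly preserved norms, the worst-case number over inputs of arbitrary dimension is $\Theta(n\cdot\min(n,k/\varepsilon))$. The lower bound allows arbitrary data-dependent matrices and an additive offset.

We nearly match this bound with approximately preserved distances. Every point set has $O(\frac{nk}{\varepsilon}\log\frac k\varepsilon\log\frac1\varepsilon)$ pairs such that any Euclidean embedding, linear or not, that distorts these pairs by $1\pm\varepsilon$ distorts all $k$-means costs by $1\pm O(\varepsilon)$.

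Finally, we consider the quality of an optimal clustering of the sketch. We show that $O(k^4)$ norms, preserved up to $1\pm\varepsilon^2$, guarantee a $(5+O(\varepsilon))$-approximation, where the union bound of [Cohen et al.-STOC'15] gives $9+\varepsilon$. The constant 5 is optimal: for large enough $k$ and $n/k$, every smaller constant requires $\Omega(n)$ norms.

## 1 Introduction

The Johnson-Lindenstrauss Lemma is usually applied as a black box. Given an input, one lists $N$ vectors or matrices $M$, which we call *tests*, and proves that every linear map $S$ with

$$\|MS\|_F^2=(1\pm\delta)\|M\|_F^2\qquad\text{for all tests } M \tag{1}$$

is a good sketch. The lemma and a union bound then supply such a map with $O(\delta^{-2}\log N)$ columns.

This paper is about what the scheme can achieve for *Euclidean $k$-means*. The input is an $n\times d$ matrix $A$ whose rows are points. The cost of a partition into $k$ clusters is the sum of squared distances from the points to their centroids, and we would like each partition to have nearly the same cost in $AS$ as in $A$.

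Two test sets are standard. The $\binom n2$ difference vectors preserve all costs up to $1\pm\varepsilon$. Cohen et al. [7] use only $O(k^2)$ tests, and conclude that an optimal clustering of $AS$ is a $(9+\varepsilon)$-approximation for $A$. Becchetti et al. [2, Section 3] note that the second analysis is tight for its choice of tests. They reach $1\pm\varepsilon$ in $O_\varepsilon(\log k+\log\log n)$ dimensions by leaving the scheme and allowing a small fraction of the distances to fail.

Was it necessary to leave the scheme? There is reason to doubt it. The same paper shows that, once the points have been moved to suitable centroids, $k^{\mathrm{poly}(1/\varepsilon)}$ tests suffice [2, Theorem B.5]. One might expect a few more tests to control the discarded residuals. We show that they cannot.

> For $2\le k\le n/48$ and $0<\varepsilon\le1/48$, the worst-case number of norms that a linear map must preserve exactly in order to guarantee all $k$-means costs of $n$ points up to a $(1\pm\varepsilon)$ factor is $\Theta\left(n\cdot\min\left(n,\frac k\varepsilon\right)\right)$.

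The lower bound (Theorem 5.1) holds for every tolerance $\delta\ge0$ in (1), and even if the sketch may use an offset. The upper bound (Theorem B.1) covers all rank $k$ projections, so by this measure $k$-means is as hard as subspace approximation. A failure probability of $1/N$ per test costs $\Omega(\log N)$ dimensions [11, 12]. Hence no choice of tests takes the black-box scheme below $\log n$ dimensions, even for $k=2$. Our bounds only count tests. They do not restrict arguments that average over tests, or that use sharper concentration for matrices of high stable rank.

Our second result is that almost the same number of tests suffices under much weaker assumptions on the map (Theorem 6.4). Every point set carries a graph with $O(\frac{nk}\varepsilon\log\frac k\varepsilon\log\frac1\varepsilon)$ edges such that *any* Euclidean configuration with the same edge lengths up to $1\pm\varepsilon$ has the same $k$-means costs up to $1\pm O(\varepsilon)$.

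Our third result identifies what a test set of size independent of $n$ can do. With $O(k^4)$ tests and tolerance $\varepsilon^2$, every optimal clustering of $AS$ is a $(5+O(\varepsilon))$-approximation (Theorem B.2). For large enough $k$ and $n/k$, any constant below 5 requires $\Omega(n)$ tests (Theorem 5.2). Thus the dimension obtainable from the black-box scheme jumps from $O(\log k)$ to $\Omega(\log n)$ at the ratio 5.

### 1.1 Related Work

**Dimension Reduction for k-Means.** Boutsidis et al. [3] obtained a $(2+\varepsilon)$-approximation in $O(k/\varepsilon^2)$ dimensions, and Cohen et al. [7] improved the factor to $1+\varepsilon$. Independently of [2], Makarychev et al. [16] proved that $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions suffice; see also Charikar and Waingarten [5]. None of these proofs is a union bound over a fixed test set, and Theorem 5.2 shows that none could be. Cohen-Addad et al. [8] derandomize a union bound over $k^{\mathrm{poly}(1/\varepsilon)}$ vectors. Like [2, Theorem B.5], they move the points first, so their sketch is not of the form $AS$. For the optimal dimension in the Johnson-Lindenstrauss Lemma itself, see Larsen and Nelson [13] and Jain [10].

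**Clustering from Few Entries.** Musco and Musco [18] find a $(1+\varepsilon)$-approximate clustering from $O(\frac{nk}\varepsilon\log\frac k\varepsilon)$ exact entries of the Gram matrix. Fernández et al. [9] prove that $\Omega(nk/\varepsilon)$ entries are needed, even with randomization. These are the closest bounds to ours, but they answer a different question. A test may combine all entries of the Gram matrix, so a lower bound for entries does not apply to tests. Conversely, a sampling algorithm succeeds with good probability on one input fixed in advance. Theorem 6.4 must hold for all configurations that approximately agree with the chosen distances.

**Semidefinite Systems.** A feasible system of $N$ linear equations in a positive semidefinite matrix has a solution of rank $O(\sqrt N)$ [1, 20]. Our Lemma 4.1 implies that if the $n\times n$ identity is feasible, then some solution has most of its trace in $O(1+N/n)$ directions, and is moreover clustered. For equations that fix individual entries, this resembles Turán's theorem. Weaver [21] studies a different matrix analogue of that theorem.

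**Organization.** Section 2 fixes notation and Section 3 explains the ideas. Section 4 constructs the maps that fool a test set, and Section 5 derives both lower bounds. Section 6 gives the sparse set of distances, with one proof deferred to Appendix A. Appendix B contains the two matching upper bounds, and Appendix C a consequence for kernel $k$-means.

## 2 Preliminaries

We write $a=(1\pm\varepsilon)b$ for $|a-b|\le\varepsilon b$, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product of vectors or matrices. The $i$th row of $A$ is $A_i$. We identify a partition of $[n]$ with the orthogonal projection $P$ for which $PA$ replaces every row by the centroid $\mu(C)$ of its cluster $C$. A *$k$-clustering* has at most $k$ clusters. We set $\mathrm{cost}_A(P)=\|A-PA\|_F^2$, and $\mathrm{OPT}(A)$ is the least cost of a $k$-clustering.

**Lemma 2.1** (folklore)**.** *Let $P$ be a clustering and let $A,B$ be matrices of equal size.*

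1. *The centroid of $C$ minimizes $\sum_{i\in C}\|A_i-p\|^2$ over $p$, and the minimum is $\frac1{2|C|}\sum_{i,j\in C}\|A_i-A_j\|^2$.*
2. *$\mathrm{cost}_A(P)=\|A\|_F^2-\|PA\|_F^2$, where $\|PA\|_F^2=\sum_C|C|\,\|\mu(C)\|^2$. Splitting a cluster does not increase the cost.*
3. *$|\mathrm{cost}_A(P)^{1/2}-\mathrm{cost}_B(P)^{1/2}|\le\|A-B\|_F$.*
4. *If $\sum_ix_i=0$, then $\sum_{i,j}x_ix_j\|A_i-A_j\|^2=-2\|x^TA\|^2$.*

We use the sketch guarantee of [2, 7], with an offset of either sign.

**Definition 2.2** (Sketches)**.** *A matrix $B$ with $n$ rows is an $(\varepsilon,k)$-sketch of $A$ with offset $\kappa\in\mathbb R$ if $\mathrm{cost}_B(P)+\kappa=(1\pm\varepsilon)\,\mathrm{cost}_A(P)$ for every $k$-clustering $P$.*

**Definition 2.3** (Tests)**.** *A test is a matrix with $d$ columns and any number of rows. A matrix $S$ with $d$ rows passes a set of tests with tolerance $\delta$ if (1) holds. It passes exactly if (1) holds with $\delta=0$.*

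The tests may depend on $A$, $k$ and $\varepsilon$ in any way, and the offset may also depend on $S$. All constants hidden in asymptotic notation are absolute, unless we have fixed an approximation ratio.

## 3 Our Techniques

Consider the simplex $A=I_n$, in which all partitions into exactly $k$ clusters cost the same. If the tests are distances forming a graph of degree less than $k$, we can color the graph with $k$ colors and collapse each color class to one vertex of a smaller simplex. All tests pass and the optimum drops to zero. For general tests there is no graph, and moving a single point may violate every test.

Instead, we move one point at a time toward a random target $\pm e_j$ in $\ell$ new coordinates, and let all other points move slightly to compensate. A test is quadratic in this movement. We cancel the quadratic term exactly by shrinking the old coordinates. What remains are $N$ linear constraints on $n\ell$ variables, which barely affect a random step when $N\ll n\ell$. The idea of walking orthogonally to the constraints is familiar from Lovett and Meka [15]. Our steps have unit length, however, and the shrinking must never use more of the old coordinates than is left. With $\ell\approx k/\varepsilon$, the best $k$ planted clusters save an $\varepsilon$-fraction of the cost.

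For the ratio 5, we place $k$ groups on a line at spacing just under 4, and give every point its own orthogonal unit noise vector. The same procedure turns the noise into a displacement of $\pm1$ along the line. The best clustering now joins halves of adjacent groups. In the original space it pays about $2^2+1$ per point instead of 1.

For the sparse set of distances, we connect all points to a small set of landmarks. This leaves the embedding free to hide clusters in directions that no landmark sees, so we also divide the points into small cliques. Within a clique, the sum of any set of points is close to a combination of nearby landmarks. The embedding must preserve this fact, because all distances involved are edges. The triangle inequality then extends it to whole clusters.

## 4 A Planting Procedure

For $Y\in\mathbb R^{n\times\ell}$ and a positive semidefinite $n\times n$ matrix $W$, let

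$$S(Y,W)=\begin{pmatrix}I_\ell&0\\Y&W^{1/2}\end{pmatrix},\qquad\text{so that}\qquad SS^T=\begin{pmatrix}I_\ell&Y^T\\Y&YY^T+W\end{pmatrix}.$$

Fix $N$ tests with $\ell+n$ columns. Replacing $(Y,W)$ by $(Y+\xi,\,W-\xi\xi^T)$ changes $SS^T$ by

$$\begin{pmatrix}0&\xi^T\\\xi&Y\xi^T+\xi Y^T\end{pmatrix},$$

which is linear in $\xi$. Since $\|MS\|_F^2=\langle M^TM,SS^T\rangle$, the steps $\xi$ that change none of the $N$ inner products form a subspace $\mathcal V(Y)\subseteq\mathbb R^{n\times\ell}$ of codimension at most $N$.

**Algorithm 1** Planting (with parameter $0<\eta\le1$)

1. Set $Y\leftarrow0$, $Y^*\leftarrow0$, $W\leftarrow I_n$ and $U\leftarrow[n]$.
2. **While** $|U|>\eta n/4$:
   - Let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times\ell}$ onto $\{\zeta: W^{1/2}\zeta\in\mathcal V(Y)\}$.
   - Draw $i\in U$, $j\in[\ell]$ and $\sigma\in\{\pm1\}$ uniformly and independently.
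   - Set $F\leftarrow\sigma e_ie_j^T$ and $\xi\leftarrow W^{1/2}\,\Pi(W^{1/2}F)$.
   - Update $Y\leftarrow Y+\xi$, $\;W\leftarrow W-\xi\xi^T$, $\;Y^*\leftarrow Y^*+F$, $\;U\leftarrow U\setminus\{i\}$.
3. For each $i\in U$, draw the row $Y_i^*$ uniformly and independently from $\{\pm e_1,\dots,\pm e_\ell\}$.

The rows of the final $Y^*$ are independent and uniform in $\{\pm e_1,\dots,\pm e_\ell\}$. Let $\lambda=1+\ln(4/\eta)$ and $c(\eta)=\eta/(6\lambda^2)$.

**Lemma 4.1.** *Algorithm 1 maintains $0\preceq W\preceq I$, and $S(Y,W)$ passes all tests exactly. If $N\le c(\eta)\,n\ell$, then at termination*

$$\mathbb E\left[\|Y-Y^*\|_F^2+\operatorname{tr}W\right]\le\eta n.$$

*Proof.* The matrix $\zeta=\Pi(W^{1/2}F)$ has $\|\zeta\|_F\le1$. Hence $W-\xi\xi^T=W^{1/2}(I-\zeta\zeta^T)W^{1/2}$ lies between $0$ and $W$. The initial map is the identity and every step lies in $\mathcal V(Y)$, so all tests pass exactly.

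Consider an iteration that begins with $|U|=t$. The operator $\mathcal T:F\mapsto W^{1/2}\Pi(W^{1/2}F)$ is self-adjoint with $0\preceq\mathcal T\preceq I$. We define the *loss* of the iteration as

$$\theta:=\langle F,(I-\mathcal T)F\rangle=(1-W_{ii})+\nu,\qquad\text{where }\nu:=\|(I-\Pi)(W^{1/2}F)\|_F^2.$$

Since $(I-\mathcal T)^2\preceq I-\mathcal T$ and $\|F\|_F=1$, we have

$$\|\xi-F\|_F^2\le\theta\qquad\text{and}\qquad\|\xi\|_F^2\ge2\langle\xi,F\rangle-1=1-2\theta.\tag{2}$$

We bound the two parts of the loss separately. The range of $I-\Pi$ has an orthonormal basis $Z_1,\dots,Z_{N'}$ with $N'\le N$. Conditioned on the past,

$$\mathbb E[\nu]=\frac1{t\ell}\sum_{h\le N'}\sum_{i\in U}\sum_{j\le\ell}(W^{1/2}Z_h)_{ij}^2\le\frac N{t\ell}.\tag{3}$$

For the other part, let $\Phi=\sum_{u\in U}(1-W_{uu})$, which is initially 0. The iteration removes the term $1-W_{ii}$ and raises every other term by $\|\xi_u\|^2$. As $F$ vanishes outside row $i$, (2) shows that these increases sum to at most $\theta$. So $\Phi$ grows by at most $\nu$. By (3), when $|U|=t>\eta n/4$,

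$$\mathbb E[\Phi]\le\frac N\ell\sum_{t'=t+1}^n\frac1{t'}\le(\lambda-1)\frac N\ell,\qquad\text{and so}\qquad\mathbb E[\theta]\le\frac{\mathbb E[\Phi]}t+\frac N{t\ell}\le\frac{\lambda N}{t\ell}.$$

The sum of $1/t$ over all iterations is at most $\lambda$. The expected total loss is therefore at most $\lambda^2N/\ell\le\eta n/6$.

Because of the random signs, every increment of $Y-Y^*$ has conditional mean zero, including those in step 3. By (2), $\mathbb E\|Y-Y^*\|_F^2\le\eta n/6+\eta n/4$. Also $\operatorname{tr}W=n-\sum\|\xi\|_F^2$, so (2) gives $\mathbb E[\operatorname{tr}W]\le\eta n/4+2\eta n/6$. The two bounds add up to $\eta n$. $\square$

## 5 Analysis of Small Test Sets

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le k\le n/48$, $0<\varepsilon\le1/48$ and $A=I_n$. For any set of at most $c_0\,n\min(n,k/\varepsilon)$ tests, some $S$ passes all of them exactly while $AS$ is not an $(\varepsilon,k)$-sketch of $A$ with any offset.*

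*Proof.* If $\varepsilon<k/n$, we raise $\varepsilon$ to $k/n$. So assume $k\le\varepsilon n$. The empty test set guarantees nothing, so let the number of tests be $N\ge1$. We add the two tests $I_n$ and $\mathbf 1^T$.

Set $\ell=\lfloor k/(48\varepsilon)\rfloor\ge k$ and pad each test with $\ell$ leading zero columns. For small enough $c_0$ we have $N+2\le3N\le c(1/4)\,n\ell$. Lemma 4.1 gives a matrix $S=(Y\;\;W^{1/2})$ that passes the unpadded tests exactly and satisfies $\|Y-Y^*\|_F^2\le n/4$. Note that $AS=S$ and $\|S\|_F^2=\|\mathbf 1^TS\|^2=n$.

We first find a cheap clustering. Let $P^*$ group together equal rows of $Y^*$. It has at most $2\ell$ clusters, and

$$\|P^*S\|_F\ge\|P^*Y\|_F\ge\|Y^*\|_F-\|Y-Y^*\|_F\ge\sqrt n/2.$$

Keep the $k-1$ clusters that contribute most to $\|P^*S\|_F^2$, or all of them if there are fewer. Merge the rest, and then split clusters until there are exactly $k$. By Lemma 2.1, the resulting clustering $P$ satisfies

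$$\|PS\|_F^2\ge\frac{k-1}{2\ell}\cdot\frac n4\ge\frac{kn}{16\ell}\ge3\varepsilon n,\qquad\text{so}\qquad\mathrm{cost}_S(P)\le(1-3\varepsilon)n.\tag{4}$$

Next we find an expensive clustering. The average of $P$ over all permutations of the points is a matrix $aI+b\mathbf 1\mathbf 1^T$ of trace $k$. Its inner product with $SS^T$ is $an+bn=k$. Some permuted copy $P'$ therefore has $\mathrm{cost}_S(P')\ge n-k\ge(1-\varepsilon)n$.

Both $P$ and $P'$ cost $n-k$ in $A$. In an $(\varepsilon,k)$-sketch their costs would differ by at most $2\varepsilon(n-k)$, whatever the offset. In $S$ they differ by at least $2\varepsilon n$. $\square$

The large number of columns of $S$ is not essential. For $\delta\le\varepsilon/2$, compose $S$ with a Johnson-Lindenstrauss map for the matrices $MS$, $S-PS$ and $S-P'S$. The result has $O(\delta^{-2}\log(N+2))$ columns and passes the tests with tolerance $\delta$. The costs of $P$ and $P'$ still differ by at least $\varepsilon n$, so it is not an $(\varepsilon/2,k)$-sketch.

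We now turn to the weaker requirement that optimal clusterings of $AS$ be good for $A$.

**Theorem 5.2.** *Let $0<\beta\le1/2$ and $k\ge\beta^{-2}$, and let $n\ge64k\beta^{-8}$ be a multiple of $2k$. There is an $n\times(n+1)$ matrix $A$ with the following property. For any set of at most $c(\beta^4/4)\cdot n$ tests, some $S$ passes all of them exactly while every optimal $k$-clustering $P$ of $AS$ has*

$$\mathrm{cost}_A(P)\ge(5-O(\beta))\cdot\mathrm{OPT}(A).$$

*Proof.* Divide $[n]$ into $k$ groups of equal size. For $i$ in group $g$, let $x_i=(4-\beta)g$ and $A_i=(x_i,e_i)$. The last $n$ coordinates contribute at least $n-k$ to the cost of every $k$-clustering. Clustering by groups shows that $\mathrm{OPT}(A)=n-k$.

Apply Lemma 4.1 with $\ell=1$ and $\eta=\beta^4/4$, and let $S=S(Y,W)$. The rows of $AS$ are $(x_i+Y_i,(W^{1/2})_i)$. Flip as few of the signs $Y^*_i$ as possible to make every group exactly balanced, and call the new signs $\sigma_i$. The expected number of flips is at most $\frac k2\sqrt{n/k}$. Let $B$ have rows $(x_i+\sigma_i,0)$. Then

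$$\mathbb E\|AS-B\|_F^2\le2\eta n+4\sqrt{nk}\le\beta^4n,$$

and we fix an outcome with $\|AS-B\|_F\le\beta^2\sqrt n$.

The rows of $B$ occupy $2k$ *sites* on a line, with $n/(2k)$ points each. The gaps alternate between $2$, within a group, and $2-\beta$, between groups. Pair the sites across the $k-1$ short gaps, attach the leftmost site to the first pair, and leave the rightmost site alone. This shows $\mathrm{OPT}(B)\le((1-\beta/2)^2+5/k)\,n$. By Lemma 2.1(3), any optimal clustering $P$ of $AS$ satisfies

$$\mathrm{cost}_B(P)\le\left(\mathrm{OPT}(B)^{1/2}+2\beta^2\sqrt n\right)^2\le\left((1-\beta/2)^2+O(\beta^2)\right)n.\tag{5}$$

Draw $i$ uniformly from $[n]$ and $j$ uniformly from the cluster of $i$ in $P$. By Lemma 2.1(1), $\mathrm{cost}_B(P)=\frac n2\,\mathbb E\|B_i-B_j\|^2$. The probability that $i$ and $j$ share a site is at most $\sum_C\frac{|C|}n\cdot\frac{n/(2k)}{|C|}\le\frac12$. Let $p$ be the probability that they lie at different sites of the same group. Then

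$$\frac{\mathrm{cost}_B(P)}n\ge\frac12\left(\frac{(2-\beta)^2}2+p\left(4-(2-\beta)^2\right)\right)\ge(1-\beta/2)^2+\beta p.$$

Comparing with (5) gives $p=O(\beta)$. So $i$ and $j$ lie in different groups with probability at least $\frac12-O(\beta)$. The first coordinate of $A$ therefore contributes at least $\frac n2(4-\beta)^2(\frac12-O(\beta))=(4-O(\beta))n$ to $\mathrm{cost}_A(P)$. The other coordinates contribute at least $\mathrm{OPT}(A)$, and $\mathrm{OPT}(A)\le n$. $\square$

## 6 A Sparse Set of Distances

Fix $A$, $k$ and $0<\varepsilon\le1/2$. From each cluster of an optimal $k$-clustering, choose a point closest to the centroid as its *center*. Let $z(i)$ be the center of the cluster of $i$, and put

$$r_i=A_i-A_{z(i)},\qquad\rho_i=\|r_i\|,\qquad\Gamma=\sum_i\rho_i^2\le2\,\mathrm{OPT}(A).$$

If $\Gamma=0$, the pairs containing a center control all distances. We therefore assume $\Gamma>0$. Our parameters are

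$$J=\lceil\log_2\tfrac1\varepsilon\rceil+1,\qquad s=\frac{4kJ}\varepsilon\log_2\frac k\varepsilon,\qquad\phi=\frac{4\Gamma}s,\qquad b=\lceil6\log_2(2s+1)\rceil.$$

Since $b=O(\log\frac k\varepsilon)$, they satisfy

$$bJ\phi=O(\varepsilon\Gamma/k).\tag{6}$$

In the spirit of [2, 6], we divide the points into *rings* $R_a=\{i:2^{a-1}<\rho_i\le2^a\}$, $a\in\mathbb Z$. Here a ring may contain points of different clusters. Note that $\sum_a4^a|R_a|\le4\Gamma$.

**Definition 6.1.** *Let $K,L\subseteq R_a$ be disjoint. We say that $L$ covers $K$ if for every nonempty $T\subseteq K$ there are weights $w_l\ge0$, $l\in L$, such that:*

1. *$\sum_lw_l\le|T|$.*
2. *If $w_l>0$, then $A_l$ is within distance $\operatorname{diam}\{A_i:i\in T\}$ of a point of $T$.*
3. *$\|\sum_{i\in T}r_i-\sum_lw_lr_l\|\le6\cdot2^a\sqrt{b|T|}$.*

The next lemma is proved in Appendix A.

**Lemma 6.2.** *Let $U\subseteq R_a$ have at most $2s$ elements. Split $U$ uniformly at random into sets $K,L$ of prescribed sizes $|K|\le|L|$. Then $L$ covers $K$ with probability at least $1-1/s$.*

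**Lemma 6.3.** *Every ring $R_a$ can be partitioned into a set $L_a$, at most $2\phi/4^a$ blocks, and at most $\phi/4^a$ leftover points, such that each block has at most $s$ points and is covered by $L_a$. Moreover, $\sum_a|L_a|\le s$.*

*Proof.* We take $|L_a|=s_a:=\min(|R_a|,\lfloor4^a|R_a|/\phi\rfloor)$. These sizes sum to at most $4\Gamma/\phi=s$. If $s_a=0$, the whole ring is leftover. If $s_a=|R_a|$, we set $L_a=R_a$.

Otherwise, order the ring at random. Let $L_a$ be the first $s_a$ points, and cut the rest into consecutive sets of size $s_a$, the last possibly smaller. There are at most $|R_a|/s_a\le2\phi/4^a$ such sets. Those covered by $L_a$ become blocks, and the others are leftover. By Lemma 6.2, the expected number of leftover points is at most $|R_a|/s\le\phi/4^a$. We fix an order that attains this bound. $\square$

The *landmarks* are the centers together with all sets $L_a$. Let $H$ consist of all pairs that contain a landmark or lie in a common block. Then $|H|\le n(k+2s)$.

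**Theorem 6.4.** *For every $A$, $k\ge1$ and $0<\varepsilon\le1/2$, there is a set $H$ of $O(\frac{nk}\varepsilon\log\frac k\varepsilon\log\frac1\varepsilon)$ pairs with the following property. Every matrix $B$ with $n$ rows that satisfies*

$$\|B_i-B_j\|^2=(1\pm\varepsilon)\|A_i-A_j\|^2\qquad\text{for all }\{i,j\}\in H$$

*is an $(O(\varepsilon),k)$-sketch of $A$ with offset 0.*

*Proof.* Let $E_{ij}=\|B_i-B_j\|^2-\|A_i-A_j\|^2$. Fix a $k$-clustering $P$ and one of its clusters $C$, with centroid $\mu$ in $A$. Define

$$\Delta_C=\frac\Gamma k+\sum_{i\in C}\left(\|A_i-\mu\|^2+\rho_i^2\right),\qquad\gamma^2=\frac{\Delta_C}{|C|}.$$

The costs of $C$ in $B$ and in $A$ differ by $\mathbf 1_C^TE\mathbf 1_C/(2|C|)$. Also $\sum_C\Delta_C\le\mathrm{cost}_A(P)+2\Gamma\le5\,\mathrm{cost}_A(P)$. It therefore suffices to prove

$$|\mathbf 1_C^TE\mathbf 1_C|=O(\varepsilon\gamma^2|C|^2).\tag{7}$$

For $i\in[n]$, let $\omega_i=1+\|A_i-\mu\|^2/\gamma^2$ and $\tau_i=\omega_i+\rho_i^2/\gamma^2$. Then $\sum_{i\in C}\tau_i\le2|C|$. For $x\in\mathbb R^n$, write $\|x\|_\omega=\sum_i\omega_i|x_i|$. Since $\|A_i-A_j\|^2\le2\gamma^2\omega_i\omega_j$, we have

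$$|x^TEy|\le2\varepsilon\gamma^2\|x\|_\omega\|y\|_\omega\tag{8}$$

whenever all pairs $i\ne j$ with $x_iy_j\ne0$ belong to $H$.

*Decomposing the cluster.* Call a ring *relevant* if it has a point with $\sqrt\varepsilon\gamma\le\rho_i\le\gamma/\sqrt\varepsilon$. At most $J$ rings are relevant. For $h\ge0$, let $C^h=\{i\in C:4^h\le\tau_i<4^{h+1}\}$, so that $|C^h|\le2|C|/4^h$.

We divide the non-landmarks of $C$ into *parts* $T$, each with a vector $x_T$. Write $f_i=e_i-e_{z(i)}$, and note that $f_i^TA=r_i$ and $\|f_i\|_\omega\le3\tau_i$.

- Each nonempty set $T=C^h\cap K$, where $K$ is a block of a relevant ring, is a part. We set $x_T=\sum_{i\in T}f_i-\sum_lw_lf_l$, with the weights of Definition 6.1.
- Each remaining non-landmark $i\in C$ is a part by itself, with $x_T=f_i$.

Every $x_T$ has coordinate sum zero and is supported on a clique of $H$. Let $x=\sum_Tx_T$. Then $v=\mathbf 1_C-x$ is supported on landmarks.

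Consider a part $T\subseteq C^h$ of the first kind. Its points have $\|A_i-\mu\|\le2^{h+1}\gamma$ and $\rho_i\le2^{h+1}\gamma$. If $w_l>0$, then $\|A_l-\mu\|\le3\cdot2^{h+1}\gamma$ by Definition 6.1(2), and $\rho_l\le2^{h+2}\gamma$ because $l$ lies in the same ring. So $\tau_l=O(4^h)$. For both kinds of parts we obtain $\|x_T\|_\omega=O(\sum_{i\in T}\tau_i)$, and hence

$$\sum_T\|x_T\|_\omega=O(|C|),\qquad\|v\|_\omega=O(|C|).\tag{9}$$

*The parts are short in $A$.* We bound $\sum_T\|x_T^TA\|$ in three steps. A point outside the relevant rings has $\rho_i\le\sqrt\varepsilon\gamma\tau_i$, so these points contribute at most $2\sqrt\varepsilon\gamma|C|$. The leftover points of relevant rings have $\sum\rho_i^2\le J\phi$, so they contribute at most $\sqrt{J\phi|C|}$. Finally, the sum of $4^a$ over all blocks of relevant rings is at most $2J\phi$. By Definition 6.1(3) and Cauchy-Schwarz, the parts of the first kind contribute at most

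$$\sum_{h\ge0}6\sqrt{2bJ\phi\,|C^h|}=O\left(\sqrt{bJ\phi|C|}\right).$$

By (6), $bJ\phi=O(\varepsilon\Delta_C)=O(\varepsilon\gamma^2|C|)$. Altogether,

$$\sum_T\|x_T^TA\|=O(\sqrt\varepsilon\gamma|C|).\tag{10}$$

*The parts are short in $B$.* Lemma 2.1(4) and (8) give

$$\|x_T^TB\|^2=\|x_T^TA\|^2-\tfrac12x_T^TEx_T\le\|x_T^TA\|^2+\varepsilon\gamma^2\|x_T\|_\omega^2.$$

We take square roots and sum over $T$. By (9) and (10), both $\|x^TA\|$ and $\|x^TB\|$ are $O(\sqrt\varepsilon\gamma|C|)$. Using Lemma 2.1(4) again, $|x^TEx|=O(\varepsilon\gamma^2|C|^2)$.

To finish, write $\mathbf 1_C^TE\mathbf 1_C=x^TEx+v^TE(2x+v)$. Since $v$ is supported on landmarks, (8) and (9) bound the second term by $O(\varepsilon\gamma^2|C|^2)$. This proves (7). $\square$

Difference vectors are tests. In the range of Theorem 5.1, and for $n\ge k/\varepsilon$, the size of $H$ is therefore optimal up to the two logarithmic factors. We do not know whether these factors are needed.

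## A Omitted Proof from Section 6

We combine the perceptron bound [19] with a sample compression argument [14].

*Proof of Lemma 6.2.* Rescale so that $2^a=1$. A *ball* is a set $\{i\in U:\|A_i-A_o\|\le\|A_{o'}-A_o\|\}$ with $o,o'\in U$. For an integer $q\ge1$, a *$q$-direction* is a sum of at most $q$ differences of vectors from $\{0\}\cup\{r_i:i\in U\}$. There are at most $(2s+1)^2$ balls and at most $(2s+1)^{2q}$ $q$-directions.

Given a ball and a $q$-direction $p$, order the ball by decreasing $\langle p,r_i\rangle$, breaking ties by index. Call this choice *bad* if the ball has at least $qb$ points and the first $qb$ all lie in $K$. This has probability at most $2^{-qb}\le(2s+1)^{-6q}$. The probability that any choice is bad is at most $\sum_{q\ge1}(2s+1)^{-2q}\le1/s$. Assume from now on that none is.

Let $T\subseteq K$ be nonempty. Take any $o\in T$ and a point $o'\in T$ farthest from it. The corresponding ball $Q$ contains $T$, and its radius is at most the diameter of $T$. Let $V=\{0\}\cup\{r_l:l\in L\cap Q\}$. We must show that $\sum_{i\in T}r_i$ is within distance $6\sqrt{b|T|}$ of $|T|\cdot\operatorname{conv}V$. By convex separation, it suffices to show for every unit vector $u$ that

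$$\sum_{i\in T}g_i\le6\sqrt{b|T|},\qquad\text{where }g_i=\langle u,r_i\rangle-\max_{y\in V}\langle u,y\rangle\le1.$$

Let $T_q=\{i\in T:g_i\ge2/\sqrt q\}$. Start with $p=0$. While some $i\in T_q$ and $y\in V$ satisfy $\langle p,r_i-y\rangle\le0$, add $r_i-y$ to $p$. After $t$ additions, $\langle u,p\rangle\ge2t/\sqrt q$ and $\|p\|^2\le4t$, so $t\le q$. The process thus ends with a $q$-direction that orders all of $T_q$ before all of $L\cap Q$. As this choice is not bad, $|T_q|<qb$.

For $j\ge b$, taking $q=\lfloor j/b\rfloor$ shows that the $j$th largest $g_i$ is at most $3\sqrt{b/j}$. For $j<b$, the same bound follows from $g_i\le1$. Summing over $j\le|T|$ gives the claim. $\square$

## B Matching Upper Bounds

The first bound uses a head and tail decomposition as in [7], together with the block argument from compressed sensing [4].

**Theorem B.1.** *For every $A$, $k\ge1$ and $0<\varepsilon\le1$, there are $O(n\min(n,k/\varepsilon))$ vector tests such that every $S$ passing them exactly satisfies*

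$$\|AS-PAS\|_F^2=(1\pm\varepsilon)\|A-PA\|_F^2$$

*for all orthogonal projections $P$ of rank at most $k$.*

*Proof.* Let $A=\sum_{i\le r}\sigma_iu_iv_i^T$ be the singular value decomposition, with $r\le n$ and $\sigma_1\ge\dots\ge\sigma_r$. Let $h=\lceil k/\varepsilon\rceil$. The first $k+h$ indices form the *head*. Cut the remaining indices into consecutive blocks of size $h$, the last possibly smaller, and let $A'$ be the part of $A$ that they define.

The tests are all $v_i^T$, together with $(v_i+v_j)^T$ whenever $i$ is in the head or $i,j$ share a block. For these pairs, $\langle v_i^TS,v_j^TS\rangle=\langle v_i,v_j\rangle$. Hence $ASS^TA^T-AA^T=A'SS^TA'^T-A'A'^T$, and this matrix has trace zero. It follows that

$$\|AS-PAS\|_F^2-\|A-PA\|_F^2=\|PA'\|_F^2-\|PA'S\|_F^2.\tag{11}$$

Within a block, the vectors $v_i^TS$ are orthonormal. The largest $\sigma_i^2$ of a block is at most the average of the $h$ values preceding the block. Therefore

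$$\|A'S\|_2^2=\Big\|\sum_{i>k+h}\sigma_i^2\,S^Tv_iv_i^TS\Big\|_2\le\sum_{\text{blocks}}\max_{i\in\text{block}}\sigma_i^2\le\frac1h\sum_{i>k}\sigma_i^2.$$

The same bound holds for $\|A'\|_2^2$. So both terms on the right of (11) lie between $0$ and $\frac kh\sum_{i>k}\sigma_i^2\le\varepsilon\|A-PA\|_F^2$. $\square$

Like [7], the second bound tests the optimal centroids and the residual matrix. The additional step is to remove from each residual, by matching pursuit [17], the part that correlates with differences of centroids.

**Theorem B.2.** *For every $A$, $k\ge1$ and $0<\varepsilon\le1/2$, there are $O(k^4)$ tests such that, if $S$ passes them with tolerance $\varepsilon^2$, every optimal $k$-clustering $P$ of $AS$ has $\mathrm{cost}_A(P)\le(5+O(\varepsilon))\cdot\mathrm{OPT}(A)$.*

*Proof.* Let $P^*$ be optimal for $A$, and put $Z=P^*A$ and $R=A-Z$. Let $\mathcal D$ be the set of normalized nonzero differences of rows of $Z$. It is symmetric and has at most $k^2$ elements. If $R=0$, the tests $\mathcal D$ suffice by Lemma 2.1(1). Otherwise, scale so that $\|R\|_F^2=\mathrm{OPT}(A)=1$.

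For each $i$, start from $F_i=R_i$. While some $u\in\mathcal D$ has $\langle F_i,u\rangle>\varepsilon\|R_i\|$, subtract $\varepsilon\|R_i\|u$ from $F_i$. Each step lowers $\|F_i\|^2$ by more than $\varepsilon^2\|R_i\|^2$, so there are at most $\varepsilon^{-2}$ steps. We obtain $R=G+F$ with the following properties:

- $\|F\|_F\le1$.
- $|\langle F_i,u\rangle|\le\varepsilon\|R_i\|$ for all $u\in\mathcal D$.
- $G_i$ is a nonnegative combination of $\mathcal D$ of total weight at most $\|R_i\|/\varepsilon$.

The tests are $R$, $F$, and $u+u'$ for all $u,u'\in\mathcal D$. By polarization, $|\langle uS,u'S\rangle-\langle u,u'\rangle|\le\varepsilon^2$.

Let $D=Z-PZ$ and $t=\|D\|_F$. Write $\langle D,R\rangle=\alpha t$ with $|\alpha|\le1$. Since centroids are optimal centers,

$$\mathrm{cost}_A(P)\le\|A-PZ\|_F^2=\|D+R\|_F^2=t^2+2\alpha t+1\le(t+\alpha)^2+1.\tag{12}$$

As $t+\alpha\ge-1$, it remains to show $t+\alpha\le2+O(\varepsilon)$. We may assume $t>0$.

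For $i$ in a cluster $C$ of $P$, we have $D_i=\frac1{|C|}\sum_{j\in C}(Z_i-Z_j)$. This is a nonnegative combination of $\mathcal D$ of total weight $\lambda_i=\frac1{|C|}\sum_{j\in C}\|Z_i-Z_j\|$. Lemma 2.1(1) gives $\sum_i\lambda_i^2\le2t^2$ and $\|DS\|_F^2=(1\pm\varepsilon^2)t^2$. By Cauchy-Schwarz, $\sum_i\lambda_i\|R_i\|\le\sqrt2\,t$, and so

$$|\langle D,F\rangle|\le\sqrt2\,\varepsilon t,\qquad|\langle DS,GS\rangle-\langle D,G\rangle|\le\sqrt2\,\varepsilon t.$$

Thus $\langle DS,GS\rangle\ge(\alpha-3\varepsilon)t$.

Since $P$ is optimal for $AS$, we have $\|AS-PAS\|_F\le\|RS\|_F$. Using $PD=0$ and $A=Z+G+F$,

$$\|DS\|_F^2+\langle DS,GS\rangle=\langle DS,AS-PAS\rangle-\langle DS,FS\rangle\le\|DS\|_F\left(\|RS\|_F+\|FS\|_F\right)\le2(1+\varepsilon^2)t.$$

Dividing by $t$ yields $(1-\varepsilon^2)t+\alpha\le2+O(\varepsilon)$. In particular $t=O(1)$, so $t+\alpha\le2+O(\varepsilon)$, and (12) completes the proof. $\square$

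## C A Brief Remark on Kernel k-Means

Suppose that an algorithm sees a point set only through its Gram matrix, and may adaptively query arbitrary linear functionals of that matrix.

**Corollary C.1.** *Let $k\ge2$, $0<\varepsilon\le1/48$ and $n\ge k/\varepsilon$. Any deterministic or zero-error algorithm that estimates the optimal $k$-means cost within a $(1\pm\varepsilon)$ factor makes $\Omega(nk/\varepsilon)$ queries on the Gram matrix $I_n$.*

*Proof.* Every symmetric matrix is a difference of two positive semidefinite matrices, so the answer to each query is determined by two tests. Suppose that some run on $I_n$ makes at most $c_0nk/(2\varepsilon)$ queries. The proof of Theorem 5.1 gives a point set $S$ whose Gram matrix $SS^T$ produces the same answers. By (4), $\mathrm{OPT}(S)\le(1-3\varepsilon)n$, whereas $\mathrm{OPT}(I_n)\ge(1-\varepsilon)n$. Since $(1+\varepsilon)(1-3\varepsilon)<(1-\varepsilon)^2$, no estimate is correct for both. $\square$

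If a small probability of error is allowed, $O(nk)+\mathrm{poly}(k,1/\varepsilon,\log n)$ queries to single entries suffice for the same task [9]. For large $n$, insisting on a correct answer therefore costs a factor $\Omega(1/\varepsilon)$, even with arbitrary linear queries.
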